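# Subexponential Canonicalization for All Permutation Symmetries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame averaging makes an arbitrary network invariant, and the complexity of a frame is the number of canonical forms it assigns to an input. For graphs, an efficient frame of complexity one would put graph isomorphism in polynomial time, while the known efficient frames have exponential or factorial complexity. We ask how small a polynomial-time frame can be. For every permutation group on $n$ points, acting on tensors of any fixed order, we construct a frame of complexity at most $2^{n/t}$ on every input that can be sampled in time $2^{\operatorname{polylog}t}n^{O(1)}$. Polynomial time therefore suffices for complexity $2^{o(n)}$. The construction rests on two structure theorems: after $o(n)$ points are fixed, tensors and permutation groups both break into small, essentially independent pieces and a core with small classes. It follows that graph isomorphism has certificates of $o(n)$ bits, that automorphisms can be counted within a factor $2^{o(n)}$ in polynomial time, and that eigenvectors have an efficient permutation-equivariant canonicalization within $2^{o(n)}$ of optimal. For frames whose size can be estimated, as ours can, complexity $2^{n^{1-\varepsilon}}$ is impossible unless graph isomorphism is in polynomial time.

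## 1 Introduction

Graphs, relational tables and higher-order interactions are stored as tensors whose indices carry no meaning, so a model of such data should be invariant to a group of index permutations. Frame averaging [23] achieves this for any backbone by evaluating it on an input-dependent set of relabelings. Ma, Wang, Lim, Jegelka and Wang [19] showed that a frame is equivalent to the set of canonical forms it produces, and proposed the size of this set as its complexity. They observed that existing frames are exponentially large for graphs and eigenvectors, and posed the design of smaller ones as a central problem.

The obstacle is computational. A frame of complexity one is a canonical labeling, which takes quasipolynomial time by Babai's algorithm [3]. The known polynomial-time frames are very far from this. Sorting vertices by an equivariant score, as in the spectral frames of [19, 23], gives $(n-1)!/2$ canonical forms on an $n$-cycle. Individualizing vertices and refining colors does better, but with Weisfeiler–Leman refinement of any fixed dimension the search tree has size $2^{\Omega(n)}$ on some rigid graphs [22]. To our knowledge, no polynomial-time frame of complexity $2^{o(n)}$ was known, even for graphs.

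In this paper we construct such frames for **every permutation group and every fixed tensor order**. For any $t\ge2$ we obtain complexity $2^{n/t}$ in time $2^{\operatorname{polylog}t}n^{O(1)}$ (Theorem 3.1). For some absolute constant $\gamma>0$, polynomial time gives complexity
$$2^{\,n/2^{(\log n)^\gamma}}.$$
The sampler fixes a sublinear number of vertices at random, and then canonicalizes the rest exactly. Two structure theorems show that the exact step needs Babai's algorithm only on instances of size $\operatorname{poly}(t\log n)$.

The result has consequences beyond learning. An isomorphism between two graphs takes about $n\log n$ bits to write down, and we show that a polynomial-time verifier needs only $o(n)$. We also find a subgroup of index $2^{o(n)}$ in the automorphism group of any graph in deterministic polynomial time. For eigenvectors, we obtain a guarantee relative to the optimal equivariant canonicalization with no assumption on eigenvalue multiplicities.

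Finally, we show that the trade-off has the right form. A frame of complexity $2^{n/t}$, together with an estimate of its size, decides isomorphism of graphs on $\Omega(t)$ vertices (Theorem 4.3). So for frames with such estimates, the best complexity attainable in polynomial time is $2^{o(n)}$, but is not $2^{n^{1-\varepsilon}}$ for any $\varepsilon>0$ unless graph isomorphism is in P.

## 2 Preliminaries

Let $\Omega=\{1,\dots,n\}$ be the set of *vertices*. Logarithms are in base 2. We write $\bar x$ for a tuple of vertices and $\bar x\bar y$ for a concatenation. A *tensor of order $k$* is a map $X\colon\Omega^k\to\mathbb R$. Weighted graphs are the case $k=2$. Our algorithms only compare entries, so vector-valued features are covered as well.

A permutation acts by $(gX)(g\bar x)=X(\bar x)$, so that $g^{-1}X=X\circ g$. For $G\le S_n$, the stabilizer of $X$ is $G_X$, and $\operatorname{Aut}(X)=(S_n)_X$. The order $k$ is fixed, and implied constants may depend on it.

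### 2.1 Averaging Methods

A *frame* for $G$ assigns a nonempty set $\mathcal F(X)\subseteq G$ to each input, with $\mathcal F(gX)=g\mathcal F(X)$ for $g\in G$. Its *canonicalization* is the $G$-invariant set
$$\mathcal C(X)=\{g^{-1}X: g\in\mathcal F(X)\},$$
and its *complexity* at $X$ is $|\mathcal C(X)|$. By [19, Theorem 3.1],
$$|\mathcal F(X)|=|G_X|\cdot|\mathcal C(X)|.\tag{1}$$
The frame is *optimal* if its complexity is always one, that is, if $\mathcal F(X)$ is a single coset $G_Xg$.

Large frames are used by sampling. A *sampler* for $\mathcal F$ is a randomized algorithm whose output law $\mu_X$ has support $\mathcal F(X)$ and satisfies $\mu_{gX}(gh)=\mu_X(h)$. We allow exact uniform draws from explicit lists. As with weighted frames [14], $\mu_X$ need not be uniform. For any backbone $\phi$, the average $\mathbb E_{g\sim\mu_X}\phi(g^{-1}X)$ is exactly invariant, involves $\phi$ only on $\mathcal C(X)$, and equals $\phi(X)$ when $\phi$ is invariant.

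### 2.2 Permutation Groups

Groups are given by generators. Orders, orbits, pointwise stabilizers, preimages under an action, uniform elements and lexicographically least coset representatives can all be computed in polynomial time [27]. We use three further results.

**Theorem 2.1** (Babai [2, 3]). *There is a constant $c\ge1$ such that the following holds. Given $\Delta\le S_N$ and a string $y$ of length $N$, one can compute in time $2^{O(\log^cN)}$ a string $y^*\in\Delta y$ that is the same for all strings in this orbit, and the coset $\{\delta\in\Delta:y\circ\delta=y^*\}$.*

We always present $\Delta$ by a canonical generating set, namely the lexicographically least transversals of its stabilizer chain (cf. [26]). Then $y^*$ depends only on $\Delta$ and the orbit.

**Theorem 2.2** (Unaffected Stabilizers Theorem [2]). *Let $\Gamma\le S_n$, and let $\pi\colon\Gamma\to S_m$ be a homomorphism whose image contains $A_m$, where $m>\max\{8,2+\log n\}$. Let $D$ be the set of points $p$ with $\pi(\Gamma_p)\supseteq A_m$. Then the image of the pointwise stabilizer of $D$ contains $A_m$.*

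**Theorem 2.3** (see [8]). *A 6-transitive subgroup of $S_m$ contains $A_m$.*

## 3 Subexponential Frames for Every Permutation Group

Our main result is the following, with $c$ as in Theorem 2.1.

**Theorem 3.1.** *For every $G\le S_n$ and $t\ge2$ there is a frame $\mathcal F$ for $G$ on tensors of order $k$ such that*
$$|\mathcal C(X)|\le2^{n/t}\qquad\text{for every }X.$$
*Given $G$, $t$ and $X$, the frame can be sampled in time $2^{O(\log^ct)}\,n^{O(1)}$. In the same time one can deterministically estimate $|G_X|$ and $|\mathcal F(X)|$ within a factor $2^{n/t}$.*

For $t=2^{(\log n)^{1/c}}$ the running time is polynomial. For $t>n$ the frame is optimal, and we recover the quasipolynomial bound of [3].

In this section we describe the three parts of the construction. The proofs are in Appendix A.

### 3.1 A Reduction from Tensors to Decomposed Colorings

Fix $q\ge3$. A coloring $\chi$ of the tuples of lengths $1,\dots,q$ by integers is *coherent* if:

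- **(C1)** The color of a tuple determines its length, which of its entries are equal, and the color of any tuple obtained by reordering, repeating or dropping entries.
- **(C2)** If $|\bar x|<q$, then $\chi(\bar x)$ determines the multiset of colors $\chi(\bar xy)$, $y\in\Omega$.

To *pin* a sequence $\bar s$ of vertices is to replace $\chi$ by a coherent coloring $\chi'$ in which $\chi'(\bar x)$ determines $\chi(\bar u\bar x)$, for every possibly empty tuple $\bar u$ of entries of $\bar s$ with $|\bar u\bar x|\le q$. We use two ways of doing this.

- *Weisfeiler–Leman pinning.* Color $\bar x$ by the list of all these $\chi(\bar u\bar x)$, indexed by positions in $\bar s$. Then split colors until (C1) and (C2) hold, naming new colors by lexicographic rank. This commutes with permutations of $\Omega$, including the color names.
- *Orbit pinning.* If the colors are the orbits of a group $\Gamma$, pass to the orbits of the pointwise stabilizer of $\bar s$ in $\Gamma$.

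Both take polynomial time. Write $[v]$ for the color class of a vertex $v$. For $1\le|\bar x|<q$, define
$$[v\mid\bar x]=\{v':\chi(\bar xv')=\chi(\bar xv)\},\qquad A(\bar x)=\bigl\{v:\ |[v\mid\bar x]|\le\tfrac12|[v]|\bigr\}.$$
Pinning $\bar x$ at least halves the class of every vertex in $A(\bar x)$.

For an integer parameter $\lambda\ge1$, put
$$a=q\lambda,\qquad T=64\,a^{q+1},\qquad \ell=\frac{n\log(2n)}{\lambda}.$$
We call $\chi$ *decomposed* if $\Omega$ is partitioned into *pieces* and a possibly empty *core*, together called *parts*, such that:

- **(D1)** The pieces are the sets $A(x)$ with $|[x]|>aT$, and each has fewer than $a$ vertices.
- **(D2)** If $v$ is in a piece, then that piece is $A(v)$ and $|[v]|>T$. If $v$ is in the core, then $|[v]|\le aT$.
- **(D3)** If the positions of two tuples are grouped into parts in the same way, and corresponding subtuples have the same color, then the two tuples have the same color.

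Property (D3) says that different parts do not interact. Algorithm 1 reaches this state.

> **Algorithm 1** Pinning
>
> **Require:** A coherent coloring $\chi$ and the parameter $\lambda$
> **Ensure:** A decomposed coloring
>
> While some rule applies, use the first one that does. Make each choice uniformly among the permitted options.
>
> 1. If $|A(\bar x)|\ge a$ for some $\bar x$, pin $\bar x$.
> 2. If some $y$ with $|[y]|>T$ lies in $A(\bar x)$ but in no $A(x_i)$, choose such a pair with $\bar x$ shortest. Pin the sequence given by Lemma A.2.
> 3. If there are $\bar x$, a vertex $v\notin A(\bar x)$ with $|[v]|>T$, and tuples $\bar z,\bar z'$ in $A(v)$ with $\chi(v\bar z)=\chi(v\bar z')$ but $\chi(\bar xv\bar z)\ne\chi(\bar xv\bar z')$, pin $\bar x$.

**Theorem 3.2.** *With either way of pinning, every run of Algorithm 1 takes polynomial time, pins sequences of total length at most $\ell$, and ends with a decomposed coloring. At most $(3n)^\ell$ different outputs are possible.*

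Intuitively, a class can be halved only $\log n$ times, so Rule 1 is used at most $(n\log n)/a$ times. For graphs this rule is all that is needed.

The other two rules handle phenomena of higher order. In a Steiner triple system, two pinned points may single out only one more point. However, $m$ well-chosen points single out about $m^2$, and Rule 2 exploits this. A tensor may also correlate the internal orientations of many pieces without distinguishing any vertex. Rule 3 removes such correlations.

### 3.2 A Reduction from Permutation Groups to Block Groups

Under $S_n$, independent pieces can be canonicalized separately and then sorted. A general group may not allow this sorting. We show that every group is close to one that does.

A *block group of width $N$* is a group
$$W=K\times\prod_i\bigl(L_i\wr S_{m_i}\bigr)\quad\text{acting on}\quad\Omega=\Omega_0\sqcup\bigsqcup_i\bigl(B_i\times\{1,\dots,m_i\}\bigr).$$
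Here $K$ acts on $\Omega_0$ with orbits of size at most $N$, and $L_i$ acts on a set $B_i$ of size at most $N$. The sets $B_i\times\{j\}$ are the *blocks* of *family* $i$. For example, $S_n$ is a block group of width 1.

**Theorem 3.3.** *Let $G\le S_n$ and let $\lambda\ge\log(2n)$ be an integer. In deterministic polynomial time one can find a block group $W$ of width $64(7\lambda)^9$ and a subgroup $G'\le G\cap W$ with*
$$[G:G']\cdot[W:G']\le(2n)^{2\ell}.$$

The proof applies Theorem 3.2 to the orbits of $G$ on 7-tuples. Property (D3) then makes the remaining group highly transitive on each family of pieces, which forces it to contain most of a wreath product.

### 3.3 Optimal Canonicalization of Decomposed Colorings

Permutations act on colorings as they do on tensors, so frames are defined for colorings too.

**Theorem 3.4.** *Let $W$ be a block group of width $N$. On decomposed colorings whose pieces are unions of blocks, $W$ has an optimal frame $\mathcal F^*$. An element of $\mathcal F^*(\chi)$ and generators of $W_\chi$ can be computed in time $2^{O(\log^c(aTN))}n^{O(1)}$.*

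Algorithm 2 combines the three parts. Steps 3 and 4 sample a frame for $W$, and Steps 2 and 5 convert it into a frame for $G$.

> **Algorithm 2** Sampling a frame of complexity $2^{n/t}$
>
> **Require:** A group $G\le S_n$, a tensor $X$ of order $k$, and $t\ge2$
> **Ensure:** An element of $\mathcal F(X)$
>
> 1. Compute $G'$ and $W$ by Theorem 3.3 with $\lambda=\lceil8t\log^2(2n)\rceil$. Let $N=64(7\lambda)^9$.
> 2. Draw $u\in G$ uniformly.
> 3. With $q=\max\{k,3\}$, form the Weisfeiler–Leman coloring of $u^{-1}X$, recording also the $W$-orbit of each vertex and which pairs share a block. Run Algorithm 1 on it with parameter $N$, obtaining $\chi$.
> 4. Draw $g\in\mathcal F^*(\chi)$ uniformly.
> 5. Return $u\,g\,r^{-1}$, where $r$ is the lexicographically least element of $G'g$.

For $G=S_n$ we may take $G'=W=S_n$ and $u=r=1$.

## 4 Consequences and Limits of Efficient Canonicalization

### 4.1 Sublinear Certificates for Isomorphism

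The canonical form produced by the sampler depends only on the pinned vertices. These can therefore serve as a certificate.

**Corollary 4.1.** *Let $t=2^{(\log n)^{1/c}}$. Isomorphism of $n$-vertex graphs, or of tensors of fixed order, has certificates of $O(n/t)$ bits that can be verified in polynomial time. Generators for a subgroup of index at most $2^{n/t}$ in $\operatorname{Aut}(X)$ can be found in deterministic polynomial time.*

In particular, a nontrivial automorphism can be found in polynomial time for any graph that has more than $2^{n/t}$ automorphisms.

### 4.2 Near-Optimal Canonicalization of Eigenvectors

Let $L$ be a real symmetric matrix, such as a graph Laplacian. An *eigenbasis* is an orthogonal matrix whose columns are eigenvectors of $L$, in order of eigenvalue. An *equivariant canonicalization* assigns to $L$ a nonempty set $\mathcal E(L)$ of eigenbases with $\mathcal E(gL)=g\mathcal E(L)$, where $g\in S_n$ permutes the rows of an eigenbasis. Since $\mathcal E(L)$ depends only on $L$, it has no sign or basis ambiguity.

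**Corollary 4.2.** *Every equivariant canonicalization satisfies $|\mathcal E(L)|\ge|\operatorname{Aut}(L)|$. For every $t\ge2$ there is one with*
$$|\mathcal E(L)|\le2^{n/t}\,|\operatorname{Aut}(L)|\qquad\text{for every }L.$$
*Given an eigendecomposition, it can be sampled with $2^{O(\log^ct)}n^{O(1)}$ exact real operations, including square roots.*

### 4.3 A Limit on Further Improvement

**Theorem 4.3.** *Suppose a frame for $S_n$ has complexity at most $2^{n/t}$ on all $n$-vertex graphs. Let $2\le s\le n/2$ and $s<t/32$. Then isomorphism of connected $s$-vertex graphs can be decided from three estimates of $|\mathcal F(X)|$, each within a factor $2^{n/t}$.*

*In particular, if for some $\varepsilon>0$ there are frames of complexity $2^{n^{1-\varepsilon}}$ whose size can be estimated within that factor in polynomial time, then graph isomorphism is in* P *(in* BPP *if the estimate is randomized).*

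Frames obtained by sorting have exactly computable sizes. A sampler that reports the probability of its output also gives an estimate, since $|G_X|\le1/\mu_X(g)\le100|\mathcal F(X)|$ with probability at least $0.99$.

The theorem also constrains smaller improvements. Polynomial time with $t=2^{(\log n)^\gamma}$ would solve graph isomorphism in time $2^{O(\log^{1/\gamma}s)}$. For $\gamma>1/2$ this would be stronger than the recent bound $2^{o(\log^2s)}$ [10, 12].

## 5 Conclusion and Discussion

We showed that polynomial time suffices to bring the complexity of a frame down to $2^{o(n)}$, for every permutation group and every tensor of fixed order. The ambiguity left in the ordering is then $o(1)$ bits per vertex. In the worst case, sorting leaves about $\log n$ bits per vertex.

Three limitations remain. The algorithm has large polynomial exponents and calls Babai's algorithm, so it is a theoretical construction. Our frames are not continuous in the input. Finally, Theorem 4.3 is conditional and needs a size estimate. We do not know whether a sampler of complexity $2^{n^{1-\varepsilon}}$ alone would give a polynomial-time isomorphism test.

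---

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.2

We start with three facts about a coherent coloring.

**(F1)** Whether $v\in A(\bar x)$ depends only on $\chi(\bar xv)$, by (C1) and (C2). In particular, $v\in A(\bar x)$ implies $[v\mid\bar x]\subseteq A(\bar x)$.

**(F2)** Suppose $\chi(\bar x)=\chi(\bar x')$, $\chi(v)=\chi(v')$, $v\notin A(\bar x)$ and $v'\notin A(\bar x')$. Then $\chi(\bar xv)=\chi(\bar x'v')$. Indeed, by (C2), each of these two colors equals $\chi(\bar x'w)$ for more than half of the vertices $w\in[v]$.

**(F3)** Counting the pairs of color $\chi(xv)$ in two ways gives
$$|[x]|\cdot|[v\mid x]|=|[v]|\cdot|[x\mid v]|.\tag{2}$$
Hence $v\in A(x)$ if and only if $x\in A(v)$.

We first show that the algorithm stops only at a decomposed coloring.

**Lemma A.1.** *If no rule of Algorithm 1 applies, then $\chi$ is decomposed.*

*Proof.* Join $u$ and $v$ when $v\in A(u)$. By (F3) this relation is symmetric. Since Rule 1 does not apply, each vertex has fewer than $a$ neighbors.

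We claim that if $|[x]|>2a^2$, then $A(x)$ is the connected component of $x$. It contains $x$, because $[x\mid x]=\{x\}$. Suppose that $z\in A(x)$ and $y\in A(z)\setminus A(x)$. Then $x\notin A(y)$, so $|[x\mid y]|>a^2$. By (C2) and (F1), every vertex of $[x\mid y]$ has a common neighbor with $y$. Fewer than $a^2$ vertices can have one, a contradiction.

Take as pieces the components $A(x)$ with $|[x]|>aT$, and let the core be the rest. This gives (D1) and the bound on core classes. Let $v$ lie in the piece $A(x)$. Then $[x\mid v]\subseteq A(v)$ has fewer than $a$ elements, so (2) gives $|[v]|>|[x]|/a>T>2a^2$. By the claim, $A(v)$ is the same piece. This proves (D2). By (C2) and (F1), the color of a vertex determines whether it lies in a piece.

We prove (D3) by induction on the number of parts met, the case of one part being trivial. Otherwise some part met is a piece. By (C1) we may reorder the two tuples as $\bar xv\bar z$ and $\bar x'v'\bar z'$, where $v\bar z$ and $v'\bar z'$ are corresponding subtuples lying in pieces. By induction, $\chi(\bar x)=\chi(\bar x')$.

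No entry of $\bar x$ is in $A(v)$, so $v$ is in no $A(x_i)$. Since Rule 2 does not apply, $v\notin A(\bar x)$. Likewise $v'\notin A(\bar x')$, and (F2) gives $\chi(\bar xv)=\chi(\bar x'v')$.

By repeated use of (C2), there is $\bar z''$ with $\chi(\bar xv\bar z'')=\chi(\bar x'v'\bar z')$. Then $\chi(v\bar z'')=\chi(v'\bar z')=\chi(v\bar z)$, so $\bar z''$ lies in $A(v)$. Since Rule 3 does not apply,
$$\chi(\bar xv\bar z)=\chi(\bar xv\bar z'')=\chi(\bar x'v'\bar z').\qquad\square$$

Next we construct the sequence pinned by Rule 2.

**Lemma A.2.** *Suppose Rule 1 does not apply, and $(\bar x,y)$ is chosen as in Rule 2. In polynomial time one can find a sequence of at most $4aq$ vertices whose pinning at least halves the classes of $4a^2$ or more vertices. The permitted choices in the construction are defined from $\chi$, $\bar x$ and $y$ alone.*

*Proof.* The tuple $\bar x$ has length at least two. Write $\bar x=\bar ux$. We have $y\notin A(x)$ by assumption, and $y\notin A(\bar u)$ by minimality.

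We claim that $x\notin A(\bar u)$. By (C1) and (C2), every $y'\in[y\mid\bar u]$ has some $x'$ with $\chi(\bar ux'y')=\chi(\bar uxy)$. Then $y'\in A(\bar ux')$. If $x\in A(\bar u)$, then also $x'\in A(\bar u)$, so $|[y\mid\bar u]|<a^2<T/2$. This contradicts $y\notin A(\bar u)$.

Let $U$ be the set of tuples with the color of $\bar u$. For $\bar u'\in U$ and $x'\in[x]$, put
$$Y(\bar u',x')=\{y':\chi(\bar u'x'y')=\chi(\bar uxy)\}\subseteq A(\bar u'x').$$
If $\chi(\bar u'x')=\chi(\bar ux)$, this set has a fixed size $b$ with $1\le b<a$. Otherwise it is empty. By the claim, the first case holds for more than half of the pairs $(\bar u',x')$.

Fix $\bar u'$ and draw $x'\in[x]$ uniformly. The probability that $y'\in Y(\bar u',x')$ is zero unless $\chi(\bar u'y')=\chi(\bar uy)$. By (C2), it is the same for all $y'$ that satisfy this equality. There are more than $T/2$ of them, because $y\notin A(\bar u)$. The probabilities sum to at most $b$, so
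$$\Pr[y'\in Y(\bar u',x')]\le2b/T\qquad\text{for every }y'.\tag{3}$$
Since $y\notin A(x)$, the same argument proves (3) when $x'$ is fixed and $\bar u'\in U$ is uniform.

Let $m=4a$. Draw $\bar u^{(1)},\dots,\bar u^{(m)}\in U$ and $x^{(1)},\dots,x^{(m)}\in[x]$ independently and uniformly. Put $Y_{ij}=Y(\bar u^{(i)},x^{(j)})$ and
$$Z=\sum_{i,j}|Y_{ij}|-\sum_{(i,j)<(i',j')}|Y_{ij}\cap Y_{i'j'}|\ \le\ \Bigl|\bigcup_{i,j}Y_{ij}\Bigr|.$$
Each intersection has expected size at most $2b^2/T$ by (3). To see this, condition on everything except $x^{(j')}$ if $j\ne j'$, and on everything except $\bar u^{(i')}$ otherwise. Since $m^2b<16a^3\le T/4$,
$$\mathbb EZ\ \ge\ \frac{m^2b}{2}-\frac{m^4b^2}{T}\ \ge\ \frac{m^2}{4}=4a^2.$$

Now choose the $2m$ objects one at a time, permitting exactly those choices that keep the conditional expectation of $Z$ at least $4a^2$. A permitted choice always exists. Each term of $Z$ involves at most four of the objects, so the conditional expectations can be computed in polynomial time.

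At the end, $|\bigcup Y_{ij}|\ge4a^2$. Pin the concatenation of the chosen objects, which has length at most $4aq$. The new class of a vertex $y'\in Y_{ij}$ lies in $[y'\mid\bar u^{(i)}x^{(j)}]$, which is at most half of its old class. $\square$

*Proof of Theorem 3.2.* We use a potential that measures both the splitting of classes and the splitting of colors inside pieces. Let $B(v)=\{z:|[v\mid z]|<a\}$. Let $\psi(v)$ be the minimum of $a^q$ and the number of distinct colors $\chi(v\bar z)$ with $\bar z\in B(v)^{q-1}$. Put
$$\Phi(\chi)=\sum_{v\in\Omega}\Bigl(\log\frac n{|[v]|}+\frac{\psi(v)}{a^q}\Bigr).$$
Then $0\le\Phi\le n\log(2n)$. Under pinning, classes shrink, the sets $B(v)$ grow, and distinct colors stay distinct. So neither term of any summand decreases. We show that whenever a rule pins $\bar s$, the potential grows by at least $\lambda|\bar s|$.

Rule 1 gains at least $a=q\lambda$ and pins fewer than $q$ vertices. By Lemma A.2, Rule 2 gains at least $4a^2=4aq\lambda$ and pins at most $4aq$ vertices.

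Consider Rule 3. By (C2) and (F1), the existence of the tuples $\bar z,\bar z'$ depends only on $\chi(\bar xv)$. So such tuples exist for every $w\in[v\mid\bar x]$, and there are more than $T/2$ such $w$.

For each of them, $B(w)=A(w)$. Indeed, if $z\in A(w)$, then $[w\mid z]\subseteq A(z)$ has fewer than $a$ elements, since Rule 1 does not apply. Conversely, if $|[w\mid z]|<a\le|[w]|/2$, then $z\in A(w)$ by (F3). Hence $\psi(w)<a^{q-1}$.

Pad the two tuples for $w$ with copies of $w$ to length $q-1$. The resulting tuples $w\bar z$ and $w\bar z'$ have equal colors before $\bar x$ is pinned, and different colors afterwards. So $\psi(w)$ grows by at least one. The total gain is at least $T/(2a^q)\ge a=q\lambda$, and fewer than $q$ vertices are pinned.

Thus the pinned sequences have total length at most $\ell$. Each step takes polynomial time, and the final coloring is decomposed by Lemma A.1.

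The output is determined by the list of pinned sequences. Such a list is a word of length at most $\ell$ over $2n$ letters, each letter being a vertex with a flag that marks the start of a sequence. There are at most $(2n+1)^\ell\le(3n)^\ell$ such words. $\square$

### A.2 Proof of Theorem 3.3

*Proof.* Take $q=7$, and color tuples by their $G$-orbits. Run Algorithm 1 with orbit pinning, always making the first permitted choice. We obtain a subgroup $\Gamma\le G$ of index at most $n^\ell$ whose orbit coloring is decomposed.

By (D1), $\Gamma$ permutes the pieces. Call its orbits on the pieces *families*. The union of a family contains a class with more than $aT$ vertices, so each family has more than $T$ pieces. The number $f$ of families is therefore at most $n/T$.

*Step 1: each family can be moved on its own.* Fix a family with $m$ pieces and union $\Sigma$. Take a class $C\subseteq\Sigma$. It is a $\Gamma$-orbit, so it meets every piece of the family.

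Let $p\notin\Sigma$. By (D3), all tuples $(p,v_1,\dots,v_6)$ with the $v_i\in C$ in distinct pieces lie in one $\Gamma$-orbit. So $\Gamma_p$ is 6-transitive on the family. Omitting $p$, the same argument applies to $\Gamma$. By Theorem 2.3, all these groups induce at least $A_m$.

Since $m>T>\max\{8,2+\log n\}$, Theorem 2.2 applies. It shows that every even permutation of the family is induced by an element of $\Gamma$ supported on $\Sigma$.

*Step 2: a few pieces can be moved on their own.* Let $M$ consist of $a$ pieces of the family. We claim that every even permutation of $M$ is induced by an element of $\Gamma$ supported on $\bigcup M$.

Let $\Delta$ consist of the elements of $\Gamma$ that are supported on $\Sigma$, permute $M$ evenly, and map every other piece to itself. By Step 1, $\Delta$ maps onto $A_a$. Let $\Delta_0$ be the kernel of its action on $\Sigma\setminus\bigcup M$.

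Pieces have fewer than $a$ vertices, so $\Delta/\Delta_0$ embeds in a direct power of $S_{a-1}$. Its composition factors therefore have order at most $(a-1)!<|A_a|$, and $A_a$ is not a quotient of it. So the image of $\Delta_0$ in $A_a$ is a nontrivial normal subgroup. As $a\ge7$, this image is all of $A_a$, which proves the claim.

*Step 3: the groups $G'$ and $W$.* In each family, call $a-1$ pieces *reserved* and the others *free*. Family $i$ has $m_i\ge a$ free pieces. Let $G'$ be the pointwise stabilizer in $\Gamma$ of all reserved pieces. Then
$$[G:G']\le n^{\ell+a^2f}.\tag{4}$$

Let $E_i\le G'$ consist of the elements of $\Gamma$ supported on the free pieces of family $i$. By Step 2, it induces every 3-cycle of these pieces, and hence all of $A_{m_i}$.

Choose a free piece $B_i$, and identify the other free pieces of the family with it through elements of $G'$. Let $L_i$ be the group induced on $B_i$ by its setwise stabilizer in $G'$. Let $\Omega_0$ be the union of the core and the reserved pieces, and let $K$ be the group induced on $\Omega_0$ by $G'$.

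Under these identifications, an element of $G'$ maps each free piece to another through an element of $L_i$. Hence
$$G'\le W:=K\times\prod_i(L_i\wr S_{m_i}).$$
This is a block group of width $aT=64(7\lambda)^9$. All of these groups and identifications can be computed in polynomial time.

*Step 4: the index in $W$.* Fix a family $i$ and one of its reserved pieces $R$. Let $P$ be a free piece of the family, and let $\sigma$ belong to the copy of $L_i$ on $P$, extended by the identity elsewhere. Some $h\in G'$ agrees with $\sigma$ on $P$.

Let $M$ consist of $P$ and the reserved pieces of the family. By Step 2, there is $\tau\in\Gamma$ supported on $\bigcup M$ with $\tau P=R$. The permutations $h$ and $\sigma$ agree on $\bigcup M$, so $h\tau h^{-1}=\sigma\tau\sigma^{-1}$. Therefore
$$h\tau h^{-1}\tau^{-1}=\sigma\cdot(\tau\sigma^{-1}\tau^{-1}).$$
This element of $\Gamma$ acts as $\sigma$ on $P$, maps $R$ to itself, and fixes all other vertices.

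The group generated by these elements, over all $P$ and $\sigma$, induces $L_i^{m_i}$ on the free pieces. Its pointwise stabilizer of $R$ has index at most $a!$. That stabilizer lies in $E_i$ and maps every piece to itself. Since $E_i$ induces at least $A_{m_i}$ on the free pieces,
$$|E_i|\ \ge\ \frac{|L_i|^{m_i}}{a!}\cdot\frac{m_i!}{2}.$$

The groups $E_i$ have disjoint supports and fix $\Omega_0$ pointwise. So $|G'|\ge|K|\prod_i|E_i|$, and
$$[W:G']\le(2\cdot a!)^f\le2^{a^2f}.\tag{5}$$
Finally, $a^2f\le a^2n/T\le\ell$. Multiplying (4) and (5) gives the theorem. $\square$

### A.3 Proof of Theorem 3.4

We first treat groups with small orbits, by the standard method of canonicalizing one invariant set at a time [6].

**Lemma A.3.** *Let $\Delta$ act on an ordered set of at most $n$ points, with orbits of size at most $D$. On tensors of order $q$, it has an optimal frame $\mathcal F_\Delta$ that can be computed in time $2^{O(\log^cD)}n^{O(1)}$.*

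*Proof.* List the products of $q$ orbits of $\Delta$ in lexicographic order as $O_1,O_2,\dots$. There are at most $n^q$ of them. Each is $\Delta$-invariant and contains at most $D^q$ tuples.

For an input $Y$, we construct nested cosets $g_j\Delta_j$, starting from $g_0\Delta_0=\Delta$. At step $j$, regard the restriction of $Y\circ g_{j-1}$ to $O_j$ as a string. Apply Theorem 2.1 to this string and the group induced by $\Delta_{j-1}$ on $O_j$, obtaining $y_j^*$. Another choice of the representative $g_{j-1}$ gives a string in the same orbit, and hence the same $y_j^*$. By taking a preimage, compute
$$g_j\Delta_j=\{g\in g_{j-1}\Delta_{j-1}:(Y\circ g)|_{O_j}=y_j^*\}.$$
Here $\Delta_j$ is the stabilizer of $y_j^*$ in $\Delta_{j-1}$. Let $\mathcal F_\Delta(Y)$ be the last coset.

By induction on $j$, replacing $Y$ by $\delta Y$ with $\delta\in\Delta$ leaves $y_j^*$ and $\Delta_j$ unchanged, and multiplies the coset on the left by $\delta$. So $\mathcal F_\Delta$ is a frame. For every $g\in\mathcal F_\Delta(Y)$, the tensor $Y\circ g$ equals $y_j^*$ on each $O_j$. So the frame is optimal. $\square$

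*Proof of Theorem 3.4.* We canonicalize each part, and then sort the parts.

*Charts.* Let $Q$ be a part containing $r_i$ blocks of family $i$. Its *template* is $\bigsqcup_iB_i\times\{1,\dots,r_i\}$, together with $\Omega_0$ if $Q$ is the core. The *weight* of a block is the least color of its vertices. A *chart* of $Q$ is a bijection from the template to $Q$ that

- maps each block of family $i$ to a block of family $i$ through an element of $L_i$;
- lists the blocks of each family in order of nondecreasing weight;
- acts on $\Omega_0$ through an element of $K$, if $Q$ is the core.

The charts form a coset $\varphi\Delta$. The group $\Delta$ acts on the template. It is generated by the copies of the $L_i$, by the permutations of template blocks of one family whose images have equal weight, and by $K$ in the case of the core.

Blocks of equal weight all meet one vertex class. By (D1) and (D2), a class has at most $aT$ vertices in $Q$. So the orbits of $\Delta$ have size at most $aTN$.

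Regard $\chi\circ\varphi$ as a tensor of order $q$ on the template. Define the *canonical charts* of $Q$ to be the elements of
$$\varphi\,\mathcal F_\Delta(\chi\circ\varphi).$$
This set does not depend on $\varphi$, because $\mathcal F_\Delta(\chi\circ\varphi\delta)=\delta^{-1}\mathcal F_\Delta(\chi\circ\varphi)$ for $\delta\in\Delta$. All canonical charts pull $\chi$ back to the same tensor. The *signature* of $Q$ consists of this tensor and the numbers $r_i$.

*Sorting.* List the core first and then the pieces by signature, breaking ties in any way. Choose a canonical chart $\varphi_Q$ for each part. If the parts before $Q$ contain $o_i$ blocks of family $i$, set
$$g(b,o_i+j)=\varphi_Q(b,j)\qquad(b\in B_i,\ 1\le j\le r_i).$$
On $\Omega_0$, let $g$ agree with the chart of the core. Then $g\in W$. Let $\mathcal F^*(\chi)$ be the set of all $g$ obtained in this way.

An element $w\in W$ maps the parts of $\chi$ to the parts of $w\chi$. It sends each chart $\varphi$ to the chart $w\varphi$, and $(w\chi)\circ(w\varphi)=\chi\circ\varphi$. So it preserves canonical charts and signatures, and $\mathcal F^*(w\chi)=w\mathcal F^*(\chi)$.

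*Optimality.* Let $g,g'\in\mathcal F^*(\chi)$. They use the same list of signatures. So for any tuple $\bar x$, the tuples $g\bar x$ and $g'\bar x$ are grouped into parts in the same way. Corresponding subtuples have equal colors, by equality of signatures and (C1). By (D3), $\chi\circ g=\chi\circ g'$. Hence $\mathcal F^*(\chi)=W_\chi g$.

Finally, $W_\chi=\{g'g^{-1}:g'\in\mathcal F^*(\chi)\}$. This group is generated by the changes of a single canonical chart and the swaps of two pieces with equal signatures. Lemma A.3 supplies generators for the former, and gives the time bound. $\square$

### A.4 Proof of Theorem 3.1

*Proof.* Let $\lambda$, $N$, $G'$ and $W$ be as in Algorithm 2, and let $\ell=n\log(2n)/\lambda$. Step 3 runs Algorithm 1 with parameter $N\ge\lambda$, so it pins at most $\ell$ vertices and has at most $(3n)^\ell$ outcomes. Below, $a$ and $T$ refer to that run. In particular, $T\ge2N$.

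*Step 4 is well defined.* We check that every piece of $\chi$ is a union of blocks. The coloring records $W$-orbits, so classes in $\Omega_0$ have size at most $N$. By (D2), $\Omega_0$ lies in the core.

Let $v$ lie in a piece, and let $z$ be in the same block. Then $[v\mid z]$ is contained in that block, so $|[v\mid z]|\le N\le|[v]|/2$. By (F3), $z$ lies in $A(v)$, which is the piece of $v$.

*A frame for $W$.* The initial coloring in Step 3 is $W$-equivariant. Weisfeiler–Leman pinning and the sets of permitted choices in Algorithm 1 commute with permutations. So Steps 3 and 4 form a sampler for a frame of $W$. Call its canonicalization $\mathcal C_W$.

The color of a $k$-tuple determines the corresponding entry of the input. So all elements of one coset $\mathcal F^*(\chi)$ give the same canonical form. Thus $|\mathcal C_W(Y)|\le(3n)^\ell$ for every tensor $Y$.

*A frame for $G$.* Since $r\in G'g$, we have $gr^{-1}\in G'$, and the output lies in $G$. For $h\in G$, replacing $(X,u)$ by $(hX,hu)$ leaves $u^{-1}X$ unchanged and multiplies the output on the left by $h$. As $u$ is uniform, Algorithm 2 is a sampler for a frame of $G$.

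Its canonical forms are
$$(ugr^{-1})^{-1}X=r\,(g^{-1}u^{-1}X)\ \in\ r\,\mathcal C_W(u^{-1}X).$$
The element $r$ takes at most $[W:G']$ values. Since $\mathcal C_W$ is invariant under $G'\le W$, the set $\mathcal C_W(u^{-1}X)$ depends only on the coset $uG'$. By Theorem 3.3 and the choice of $\lambda$,
$$|\mathcal C(X)|\le[G:G']\,[W:G']\,(3n)^\ell\le(2n)^{4\ell}\le2^{n/(2t)}.\tag{6}$$

*The estimate.* Run Step 3 with $u=1$, always making the first permitted choice, and compute $|W_\chi|$. We have $W_\chi\le W_X$. Conversely, an element of $W_X$ that fixes all pinned vertices preserves $\chi$. Hence
$$[W_X:W_\chi]\le n^\ell.\tag{7}$$
The subgroup $G'_X$ has index at most $[G:G']$ in $G_X$, and at most $[W:G']$ in $W_X$. Therefore
$$\frac{|W_\chi|}{[W:G']}\ \le\ |G_X|\ \le\ [G:G']\,n^\ell\,|W_\chi|.$$
So $|W_\chi|$ is within a factor $2^{n/(2t)}$ of $|G_X|$. By (1) and (6), it is within a factor $2^{n/t}$ of $|\mathcal F(X)|$.

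*Running time.* Everything except the use of Theorem 3.4 takes polynomial time. We have $aTN=(t\log(2n))^{O(1)}$, so that step takes time
$$2^{O((\log t+\log\log(2n))^c)}\,n^{O(1)}=2^{O(\log^ct)}\,n^{O(1)}.\qquad\square$$

### A.5 Proofs of Corollaries 4.1 and 4.2

*Proof of Corollary 4.1.* Take $W=S_n$. Given $X$ and $X'$, the verifier runs Step 3 on $X$, always making the first permitted choice. It obtains a list of pinned sequences, a coloring $\chi$, and some $g\in\mathcal F^*(\chi)$.

The certificate is a list of sequences of the same lengths for $X'$. It has $O(\ell\log n)=O(n/t)$ bits. The verifier pins these in turn to obtain $\chi'$, and rejects unless $\chi'$ is decomposed. It then computes $g'\in\mathcal F^*(\chi')$, and accepts if $X\circ g=X'\circ g'$.

Acceptance exhibits an isomorphism. Conversely, suppose $X'=hX$, and let the certificate be the image of the first list under $h$. Then $\chi'=h\chi$, so $g'\in h\mathcal F^*(\chi)$ and the verifier accepts.

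For the second statement, Theorem 3.4 gives generators of $W_\chi\le\operatorname{Aut}(X)$. By (7), its index is at most $n^\ell\le2^{n/t}$. $\square$

*Proof of Corollary 4.2.* The set $\mathcal E(L)$ is invariant under $\operatorname{Aut}(L)$. This action is free, because an eigenbasis is an invertible matrix. This proves the lower bound.

Algorithm 2 of [19] selects an orthonormal basis of a subspace that depends only on the subspace. Applying it to every eigenspace gives an eigenbasis $U(L)$ that depends only on $L$. With $\mathcal F$ from Theorem 3.1 for $S_n$, put
$$\mathcal E(L)=\{g\,U(g^{-1}L):g\in\mathcal F(L)\}.$$
Since $\mathcal F(hL)=h\mathcal F(L)$, we have $\mathcal E(hL)=h\mathcal E(L)$. By (1), $|\mathcal E(L)|\le|\mathcal F(L)|\le2^{n/t}|\operatorname{Aut}(L)|$. To sample, draw $g$ from the frame and compute $g\,U(g^{-1}L)$. $\square$

### A.6 Proof of Theorem 4.3

*Proof.* Let $H_1,H_2$ be connected graphs on $s$ vertices. Put $m=\lfloor n/(2s)\rfloor$, so that $m\ge n/(4s)>8n/t$. Form three disjoint unions, each padded with $n-2ms$ isolated vertices:

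- $X_1$ has $2m$ copies of $H_1$;
- $X_2$ has $2m$ copies of $H_2$;
- $X_3$ has $m$ copies of each.

Let
$$D=\log|\operatorname{Aut}(X_1)|+\log|\operatorname{Aut}(X_2)|-2\log|\operatorname{Aut}(X_3)|.$$
A union of $j$ copies of a connected graph $H$ has $j!\,|\operatorname{Aut}(H)|^j$ automorphisms. So $D=0$ if $H_1\cong H_2$, and otherwise $D=2\log\binom{2m}m\ge2m$.

By (1), each estimate of $|\mathcal F(X_i)|$ determines $\log|\operatorname{Aut}(X_i)|$ within $2n/t$. Together they determine $D$ within $8n/t<m$, which decides between the two cases.

For the last statement, add a universal vertex to each input graph to make it connected. Take $t=n^\varepsilon$, with $n$ polynomial in $s$ and large enough that $s\le n/2$ and $s<t/32$. $\square$

## B Related work

### B.1 Frames and canonicalization

Frame averaging is due to Puny et al. [23], and weighted frames to Dym, Lawrence and Siegel [14]. The complexity measure and identity (1) are from Ma et al. [19]. Lin et al. [18] obtain optimal frames from an exact canonical form, so for graphs their method inherits the cost of canonical labeling.

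Isomorphism is in polynomial time for bounded eigenvalue multiplicity [5, 15], and Hordan, Dym and Seppelt [17] canonicalize eigenvectors when the spectrum is simple. Corollary 4.2 places no restriction on multiplicities, at the price of a factor $2^{o(n)}$.

### B.2 Graph isomorphism

Goldberg [11] gave a combinatorial algorithm with running time $2^{O(n)}$. Babai's quasipolynomial algorithms [2, 3] were followed by faster isomorphism tests [10, 12, 16]. We use string canonization only as a black box, so any improvement of Theorem 2.1 improves Theorem 3.1. The lower bounds of [7, 22] concern Weisfeiler–Leman refinement. Our frames avoid them because the core is handled by group theory.

### B.3 Individualization

The closest precursor of Theorem 3.2 is Zemlyachenko's valence reduction [28], which also charges individualized vertices to the splitting of color classes. It applies to graphs and leaves an instance of bounded color valence, which is then solved in superpolynomial time [6]. Rule 1 is a variant of that idea. Schneider and Schweitzer [25] limit class sizes by individualization in order to bound the Weisfeiler–Leman dimension. Anastos, Kwan and Moore [1] use vertices distinguished by a random perturbation to break a graph into small components.

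For hypergraphs of bounded rank, Babai and Codenotti [4] obtained a moderately exponential isomorphism test by group-theoretic methods. Rules 2 and 3 give a combinatorial reduction for every fixed order. The word "pinning", and the principle that conditioning on few variables removes most dependence, come from [21, 24].

### B.4 Group-theoretic tools

The treatment of small classes goes back to [9, 6]. Sorting canonically labeled substructures is standard, and is developed in general form in [26]. Producing elements of small support by commutators, as in Appendix A.2, is a classical technique [13]. Theorem 4.3 amplifies, by disjoint copies, the usual reduction from isomorphism to counting automorphisms [20].
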